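# WHAT ISOTROPY AND RECONSTRUCTION ADD TO INTERVENTION LOSS: A √2 THRESHOLD FOR GAUSSIAN FACTORS UNDER NESTED MASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nested intervention masks leave half of all cross-factor dependencies untested. We ask how much of this ambiguity disappears when the encoder is $L$-Lipschitz, has nearly Gaussian outputs, and admits an accurate Lipschitz decoder. For $K$ independent standard Gaussian factors, every output has leakage at most $L^2-1$, plus a term that vanishes with the losses uniformly in $K$. The resulting threshold $\sqrt2$ is sharp. For each $L>\sqrt2$ and all large $K$, we construct an $L$-Lipschitz encoder and decoder whose intervention, Wasserstein isotropy and reconstruction losses are at most $e^{-c\sqrt K}$, although half of the outputs copy the wrong factor to the same accuracy. For $L>\sqrt{3/2}$, the worst leakage as $K\to\infty$ is exactly $\min\{1,L^2-1\}$, provided the loss tolerance vanishes as $e^{-o(\sqrt K)}$ and any fixed decoder constant is allowed. In contrast, losses below $e^{-MK\log K}$, with $M$ depending on the Lipschitz constants, certify small total leakage. The construction also gives approximately inverse $L$-Lipschitz transports between Gaussian spaces of dimensions $n+1$ and $n$, with error $e^{-c\sqrt n}$, for every $L>\sqrt2$ and no $L<\sqrt2$.

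## 1 INTRODUCTION

An off-target loss cannot see the dependence of output $j$ on factor $i$ if every action that targets $i$ also targets $j$. Anonymous (2027) quantifies what such losses do see: the largest leakage compatible with upper bounds on the action losses is the value of a fractional-cover linear program. For nested masks, that program gives no certificate of full separation. The same paper notes that reconstruction, smoothness or conditioning constraints could reduce the ambiguity, and leaves the size of the reduction undetermined.

There is good reason to expect a large reduction. Zero loss under nested masks makes the encoder triangular. An exact decoder makes it injective. A continuous triangular injection that preserves the standard Gaussian law can only change the signs of coordinates. Thus three familiar training objectives, when met exactly, identify every factor from a design that does not separate them.

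Validation supplies small upper bounds on these losses, never zeros. We show that in high dimension this difference is decisive.

First, an elementary argument bounds each output's leakage by $L^2-1$ plus a dimension-free error (Theorem 1). Outputs have variance near one, so this is informative only for $L<\sqrt2$.

Our main result is that nothing survives above this threshold at polynomial precision. For every $L>\sqrt2$, the three losses can be at most $\varepsilon$ while all but $O(\log^2(K/\varepsilon))$ outputs report the preceding factor instead of their own (Theorem 2). A variant shows that $L^2-1$ is optimal for $\sqrt{3/2}<L\le\sqrt2$ when the decoder may have a larger fixed Lipschitz constant.

Finally, the exact identification statement is stable once the losses fall below $e^{-MK\log K}$ (Theorem 4). For $L>\sqrt2$, the precision needed to certify separation from these losses therefore lies between $e^{-c\sqrt K}$ and $e^{-MK\log K}$. We do not close this gap.

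## 2 Related work

Increasing triangular transports are unique (Rosenblatt, 1952; Knothe, 1957), and Xi & Bloem-Reddy (2023) use this fact to identify generative models. Shu et al. (2020) combine paired data with exact distribution matching. Quantitative counterparts of triangular uniqueness include the bounds on adapted Wasserstein distances of Blanchet et al. (2024) and Acciaio et al. (2025). Their power-law bounds assume regular conditional kernels or smooth densities. We assume regularity only of the encoder and decoder.

Buchholz & Schölkopf (2024) and Nelson et al. (2026) derive approximate identifiability from near-isometry or bi-Lipschitz conditions. Klindt et al. (2026) obtain approximate identifiability up to rotation from alignment and whitening in a Gaussian model. These are positive guarantees under other premises. Our contribution is a lower bound that locates the exact Lipschitz constant at which certification from nested masks fails.

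Space-filling constructions let a generator approximate a law of higher dimension (Bailey & Telgarsky, 2018; Perekrestenko et al., 2020). Kvalheim & Sontag (2024) show that autoencoders can confine topological obstructions to sets of small measure. Corollary 6 changes dimension with a fixed Lipschitz constant in both directions and identifies the best constant. We know of no earlier result of this kind.

Several tools are borrowed. Theorem 1 rests on a classical refinement of the Gaussian Poincaré inequality (see Cordero-Erausquelin et al., 2004). Our recurrent map with a scalar memory resembles posterior matching (Shayevitz & Feder, 2011), and we analyze it with a dissipation inequality in the sense of Willems (1972). The last step of Theorem 4 is a fiberwise form of the convex-potential argument for stability of transport maps (Gigli, 2011).

## 3 Masks, losses, and the protected error

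Let $C\sim\gamma_K$, the standard Gaussian law on $\mathbb R^K$, with $K\ge2$. An encoder and a decoder are maps $F,G:\mathbb R^K\to\mathbb R^K$, written in factor coordinates. Lipschitz constants are Euclidean and at least one.

We use the mask notation of Anonymous (2027). Action $a$ resamples the factors in $T_a\subseteq[K]$. Factor $i$ has signature $S_i=\{a:i\in T_a\}$, and $D_j=\{i:S_i\subseteq S_j\}$ collects the dependencies of output $j$ that no action tests. The leakage and its tested part are

$$\mathcal R_j=\mathbb E\operatorname{Var}(F_j\mid C_j),\qquad \mathcal R_j^{\rm allow}=\mathbb E\operatorname{Var}(F_j\mid C_{D_j}).$$

The *nested design* has $T_a=\{a,\dots,K\}$ for $a\in[K]$, so $D_j=\{1,\dots,j\}$. Its signatures are distinct, but any two are comparable.

The three losses are

$$\mathcal L_{\rm mask}=\sum_j\mathcal R_j^{\rm allow},\qquad \mathcal L_{\rm iso}=W_2^2(F_\#\gamma_K,\gamma_K),\qquad \mathcal L_{\rm rec}=\mathbb E|G(F(C))-C|^2,$$

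and $\mathcal E$ denotes their sum. None is divided by $K$.

The off-target half-energy of output $j$ under action $a$ is $\mathbb E\operatorname{Var}(F_j\mid C_{-T_a})\le\mathcal R_j^{\rm allow}$. Hence small $\mathcal L_{\rm mask}$ makes every action loss small. Conversely, the fractional-cover program bounds each $\mathcal R_j^{\rm allow}$, so its value can be inserted into our upper bounds. Small $\mathcal L_{\rm iso}$ also implies a small population sliced Wasserstein loss.

## 4 From three losses to an exact high-dimensional envelope

### 4.1 A dimension-free certificate

**Theorem 1 (Lipschitz certificate).** *For any design, if $F$ is $L$-Lipschitz and no other factor has signature $S_j$, then*

$$\mathcal R_j\le L^2-1+6\sqrt{\mathcal L_{\rm iso}}+3\sqrt{\mathcal L_{\rm mask}}.\tag{1}$$

A unit of nonlinear variance costs at least two units of squared gradient. Below $\sqrt2$, the linear part of an isotropic encoder is therefore invertible. The masks make that matrix nearly triangular, so its diagonal cannot be small. No decoder is used.

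### 4.2 Matching encoders

**Theorem 2 (Small losses with maximal leakage).** *Use the nested design. In each case below there is a constant $M$, depending only on $L$ and in case (b) on $r$, such that the conclusion holds whenever $0<\varepsilon\le1/2$ and*

$$n=\lceil M\log^2(K/\varepsilon)\rceil,\qquad K\ge2n+2.$$

*(a) If $L>\sqrt2$, there are $L$-Lipschitz $F,G$ with $\mathcal E\le\varepsilon$ and*

$$\sum_{j=n+2}^{K-n}\mathbb E\big(F_j(C)-C_{j-1}\big)^2\le\varepsilon.$$

*Each of these outputs has $\mathcal R_j\ge1-\varepsilon$.*

*(b) If $\sqrt{3/2}<L\le\sqrt2$ and $0<r<L^2-1$, there are an $L$-Lipschitz $F$ and an $L'$-Lipschitz $G$ with $\mathcal E\le\varepsilon$ and $\mathcal R_{n+1}\ge r-\varepsilon$. Here $L'$ depends only on $L$ and $r$.*

For large $K$, part (a) shifts at least half of the outputs with $\varepsilon=e^{-c\sqrt K}$, where $c=c(L)>0$. The theorem also applies to any design containing a sufficiently long chain of signatures: use the construction on that chain and the identity elsewhere.

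Let $\mathcal W(K,L,L',\varepsilon)$ be the supremum of $\max_j\mathcal R_j$ under the nested design, over $L$-Lipschitz encoders and $L'$-Lipschitz decoders with $\mathcal E\le\varepsilon$.

**Corollary 3 (Exact envelope).** *If $L>\sqrt{3/2}$, $\varepsilon_K\to0$ and $\log(1/\varepsilon_K)=o(\sqrt K)$, then*

$$\sup_{L'}\liminf_{K\to\infty}\mathcal W(K,L,L',\varepsilon_K)=\sup_{L'}\limsup_{K\to\infty}\mathcal W(K,L,L',\varepsilon_K)=\min\{1,L^2-1\}.$$

*For $L>\sqrt2$, the value is already reached with $L'=L$.*

The proof of Theorem 1 uses isotropy only through the output covariance. In this regime, matching the entire Gaussian law and reconstructing the factors add nothing to whitening in the worst case.

### 4.3 The precision at which separation returns

**Theorem 4 (Separation at exponential precision).** *For every $L$ there is $M$ with the following property. If all signatures are distinct, $F$ and $G$ are $L$-Lipschitz, and $0<\theta\le1/2$, then*

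$$\mathcal E\le(\theta/K)^{MK}\quad\Longrightarrow\quad\sum_j\mathcal R_j\le\theta.$$

At this precision the errors are uniformly small on a large ball, where a degree argument rules out the shift. The encoders of Theorem 2 escape that argument by failing on a set of very small probability.

## 5 Hiding one Gaussian coordinate

The shift $F_j=C_{j-1}$ is triangular and preserves independence. It fails only at its ends: the first output needs an extra Gaussian variable, and the last factor has nowhere to go. We repair both ends with one device, which stores a Gaussian coordinate in the fine structure of others.

A *sweep* is a map $(s,y)\mapsto(s^+,y^+)$ of $\mathbb R\times\mathbb R^n$ composed of $n$ planar diffeomorphisms that preserve $\gamma_2$. The $a$th acts on the current value of the memory $s$ and on $y_a$. A sweep preserves $\gamma_{n+1}$, and $y_a^+$ depends only on $(s,y_1,\dots,y_a)$. Its inverse is a sweep in reverse order. Below, $\Delta$ denotes the difference between the values of a quantity at two inputs.

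**Proposition 5 (Cascade).** *Let $3/2<\beta\le2$ and $\beta<L^2$. There is $M=M(L,\beta)$ such that, for every integer $\ell\ge2$, every $0<\eta\le1/2$ and every $n\ge M\log^2(1/\eta)$, some sweep $\Theta_\ell$ satisfies*

$$|\Delta y^+|^2\le L^2|\Delta y|^2+\frac2\ell(\Delta s)^2,\tag{2}$$

$$|\Delta y|^2+\frac\beta\ell(\Delta s)^2\le L^2|\Delta y^+|^2+\eta(\Delta s^+)^2\tag{3}$$

*for all pairs of inputs in a set of Gaussian measure at least $1-\eta$.*

By (3), the final memory is almost irrelevant for recovering the input. It can be discarded.

The mechanism is as follows. A normalized sum of many independent Ornstein–Uhlenbeck eigenfunctions with eigenvalue $k$ behaves like a Gaussian coordinate of length scale $k^{-1/2}$. The sweep exchanges its memory with a sequence of such collective coordinates, with $k$ growing geometrically. Only the ratio of consecutive scales enters the Lipschitz constant. The largest unavoidable ratio is $\sqrt2$, between $k=1$ and $k=2$.

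**Corollary 6 (A Gaussian bottleneck).** *For every $L>\sqrt2$ there is $c>0$ such that, for all large $n$, there are $L$-Lipschitz maps $U:\mathbb R^{n+1}\to\mathbb R^n$ and $V:\mathbb R^n\to\mathbb R^{n+1}$ and a coupling of $X\sim\gamma_{n+1}$ with $Y\sim\gamma_n$ satisfying*

$$\mathbb E|U(X)-Y|^2+\mathbb E|V(Y)-X|^2\le e^{-c\sqrt n}.$$

*For $L<\sqrt2$, every $L$-Lipschitz $V:\mathbb R^n\to\mathbb R^{n+1}$ has $W_2(V_\#\gamma_n,\gamma_{n+1})\ge1-L/\sqrt2$.*

## 6 Discussion and conclusion

The fractional-cover procedure declines to certify full separation under nested masks. For Gaussian factors in high dimension, that decision remains correct after isotropy and reconstruction are verified to any inverse-polynomial accuracy, if the available Lipschitz bounds exceed $\sqrt2$. An encoder bound below $\sqrt2$ gives the partial guarantee (1).

The lower bound concerns certificates built from the three losses and the two Lipschitz constants. Other measurements can expose the example. In particular, a shifted output barely responds when its own factor is the first one targeted, which an on-target energy would reveal. Our maps are only approximately isotropic and invertible, and we do not bound their higher derivatives. The constants are not optimized, and we draw no conclusion about the four-factor experiments of Anonymous (2027).

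Two quantitative questions remain: the envelope for $L\le\sqrt{3/2}$, and the true precision exponent between $\sqrt K$ and $K\log K$.

## A COMPLETE PROOFS

Besides Hoeffding's inequality and Gaussian concentration, we use two classical results.

- *Kirszbraun's theorem* (1934): an $L$-Lipschitz map from a subset of one Euclidean space to another has an $L$-Lipschitz extension to the whole space.
- *Borsuk's theorem* (see Deimling, 1985): a continuous odd map from a centered closed ball in $\mathbb R^d$ to $\mathbb R^d$, nonzero on the boundary, has odd Brouwer degree at zero.

### A.1 The Lipschitz certificate

*Proof of Theorem 1.* Put $A=\mathbb E[F(C)C^\top]$ and $x=\sqrt{\mathcal L_{\rm iso}}$. For a unit vector $v$, let $w_d$ be the squared norm of the degree-$d$ Hermite component of $\langle v,F\rangle$. Then $w_1=|A^\top v|^2$ and $\sum_d d\,w_d=\mathbb E|\nabla\langle v,F\rangle|^2\le L^2$. Consequently $\operatorname{Var}\langle v,F\rangle\le L^2$ and

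$$|A^\top v|^2\ge2\operatorname{Var}\langle v,F\rangle-L^2.\tag{4}$$

The first bound proves (1) when $x>1$, so assume $x\le1$. Standard deviation is 1-Lipschitz with respect to $W_2$. Hence $\langle v,F\rangle$ has standard deviation in $[1-x,1+x]$, and

$$\sigma_{\min}(A)\ge\mu:=\big(2(1-x)^2-L^2\big)_+^{1/2}.$$

Form $A^0$ from $A$ by zeroing the entries $A_{ki}$ with $i\notin D_k$. Bessel's inequality gives $\|A-A^0\|_{\rm HS}^2\le\mathcal L_{\rm mask}$. Order the classes of equal signatures compatibly with inclusion. Then $A^0$ is block triangular, and $A_{jj}$ is a diagonal block of size one, hence an eigenvalue. Thus

$$|A_{jj}|\ge\sigma_{\min}(A^0)\ge\mu-\sqrt{\mathcal L_{\rm mask}}.$$

Since $2\mu\le3$, we get $A_{jj}^2\ge2(1-x)^2-L^2-3\sqrt{\mathcal L_{\rm mask}}$. Substituting into $\mathcal R_j\le(1+x)^2-A_{jj}^2$ proves (1). □

### A.2 Bounded approximate eigenfunctions

**Lemma 7.** *For every $\delta>0$ there is $B\ge1$ such that, for every integer $k\ge1$, there is $\chi\in C_c^\infty(\mathbb R)$ for which $H=(y\chi-\chi')/k$ and $h=H'$ satisfy*

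$$\mathbb E_{\gamma_1}\chi^2=1,\qquad \mathbb E_{\gamma_1}(\chi-h)^2\le\delta,$$

$$|\chi|,\,|h|\le B,\qquad|\chi'|,\,|h'|\le B\sqrt k,\qquad|H|\le B/\sqrt k.$$

*Proof.* Fix $\zeta\in C_c^\infty(\mathbb R)$ equal to one near zero. For large $k$, take $\chi(y)=a_k\zeta(y)\sin(\sqrt k\,y)$, normalized in $L^2(\gamma_1)$. The constants $a_k$ converge by the Riemann–Lebesgue lemma. Uniformly in $y$,

$$h=(\chi+y\chi'-\chi'')/k=\chi+O(k^{-1/2}).$$

The pointwise bounds follow by differentiation. This handles all $k>k_0(\delta)$.

For $k\le k_0$, normalize $\zeta(y/R)\mathrm{He}_{k-1}(y)$, where $\mathrm{He}$ denotes the probabilists' Hermite polynomials. They satisfy $(y\mathrm{He}_{k-1}-\mathrm{He}_{k-1}')'=k\mathrm{He}_{k-1}$. By dominated convergence, $\mathbb E(\chi-h)^2\to0$ as $R\to\infty$. Fix a large $R$, and enlarge $B$ to cover these finitely many functions. □

### A.3 Exchange at one scale

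**Lemma 8.** *Let $1<\alpha<\beta<L^2$. There are $c>0$ and $N_0$ such that, for all integers $k\ge1$ and $N\ge N_0$, some sweep of length $N$ has the following property. Any two inputs in a set of measure at least $1-e^{-cN}$ satisfy*

$$|\Delta y^+|^2+\frac\beta k(\Delta s^+)^2\le L^2|\Delta y|^2+\frac\alpha k(\Delta s)^2,\tag{5}$$

*and also the inequality obtained by exchanging $(s,y)$ with $(s^+,y^+)$.*

*Proof.* **Constants.** Choose $\omega>0$ with $I=[\alpha-2\omega,\beta+\omega]\subset(1,L^2)$. By compactness there is $\kappa>0$ such that

$$(\lambda-1)(x+v)^2+(L^2-\lambda)v^2\ge\kappa(x^2+v^2)\qquad(\lambda\in I,\ x,v\in\mathbb R).\tag{6}$$

Apply Lemma 7 with $\delta=\kappa^2/(20L^4)$. Below, $O(\cdot)$ hides constants depending only on $B$ and $L$, and in particular not on $k$. We will fix a small $b\in(0,1)$, again independent of $k$. Define $\tau>0$ by

$$N\tau^2\kappa/4=\beta-\alpha+\omega,\tag{7}$$

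and take $N_0$ large enough that $B\tau^2\le b$.

**The planar map.** Write $\sigma=s/\sqrt k$, and take the time-$\tau$ map of

$$\dot\sigma=-H(y),\qquad\dot y=\sigma\chi(y).\tag{8}$$

The field is smooth and grows at most linearly, so its flow is complete. It preserves the density proportional to $e^{-(k\sigma^2+y^2)/2}$, because its weighted divergence is

$$\sigma\chi'+k\sigma H-y\sigma\chi=0.$$

In the variables $(s,y)$ it therefore preserves $\gamma_2$. The sweep uses this map at all $N$ steps.

**Its derivative.** Start from $(\sigma,y)$ in the strip $\tau\sqrt k\,|\sigma|\le b$. For $0\le t\le\tau$, Lemma 7 gives

$$\tau\sqrt k\,|\sigma(t)|\le2b,\qquad|y(t)-y|\le2Bb/\sqrt k.$$

Along the trajectory, $\chi$ and $h$ thus stay within $O(b)$ of their initial values, and $\tau\sigma\chi'=O(b)$. From now on $\chi,h$ denote those initial values.

Rescale time to $t\in[0,1]$. The tangent variables $(p,w)=(\tau\,d\sigma,dy)$ obey

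$$\dot p=-\tau^2(h+O(b))w,\qquad\dot w=(\chi+O(b))p+O(b)w.$$

Solutions with unit initial data are bounded by Gronwall's inequality, so $p$ changes by $O(\tau^2)$. Starting from $(1,0)$ gives $w(t)=t\chi+O(b)$. Starting from $(0,1)$ gives $w(t)=1+O(b)$. Integrating the first equation then yields

$$\begin{aligned}\partial_\sigma\sigma^+&=1-\tau^2\big(\tfrac12\chi h+O(b)\big),&\partial_y\sigma^+&=-\tau(h+O(b)),\\ \partial_\sigma y^+&=\tau(\chi+O(b)),&\partial_yy^+&=1+O(b).\end{aligned}\tag{9}$$

**Finite differences.** Let $(\sigma,y)$ and $(\sigma+u,y+v)$ lie in the strip, and let $(u^+,v^+)$ be the difference of their images. Put $q=\tau u$ and $x=\chi q$, with $\chi,h$ evaluated at $y$. Integrate (9) first in $\sigma$ and then in $y$:

$$u^+=u-\tau\Big[\big(\tfrac12\chi h+O(b)\big)q+(\bar h+O(b))v\Big],\qquad v^+=x+v+O(b)(|q|+|v|).$$

Here $\bar h$ is the average of the function $h$ between $y$ and $y+v$. We have $|\bar h-h|\le B\sqrt k\,|v|$ and $\sqrt k\,|q|\le2b$, so $|(\bar h-h)qv|\le2Bb\,v^2$. Squaring, and using $\tau^2\le b$, gives

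$$\begin{aligned}(v^+)^2&=(x+v)^2+O(b)(q^2+v^2),\\(u^+)^2&=u^2-hq(x+2v)+O(b)(q^2+v^2)\\&=u^2+v^2-(x+v)^2+(\chi-h)q(x+2v)+O(b)(q^2+v^2).\end{aligned}$$

For $\lambda\in I$, inequality (6) now implies

$$(v^+)^2+\lambda(u^+)^2-L^2v^2-\lambda u^2\le-\kappa(x^2+v^2)+L^2|(\chi-h)q|\,|x+2v|+O(b)(q^2+v^2).$$

The middle term on the right is at most $\frac\kappa2(x^2+v^2)+\frac{5L^4}{2\kappa}(\chi-h)^2q^2$. Fix $b$ so that the last term is at most $\frac\kappa8(q^2+v^2)$. We obtain

$$(v^+)^2+\lambda(u^+)^2\le L^2v^2+\big(\lambda-\tau^2g(y)\big)u^2,\tag{10}$$

where

$$g=\frac\kappa2\chi^2-\frac{5L^4}{2\kappa}(\chi-h)^2-\frac\kappa8.$$

The choice of $\delta$ gives $\mathbb Eg\ge\kappa/4$. Subtract a nonnegative constant from $g$ to make $\mathbb Eg=\kappa/4$. This preserves (10), and $g$ remains bounded uniformly in $k$.

**Summation.** For an input $(s,y_1,\dots,y_N)$, set

$$\lambda_a=\beta-\tau^2\sum_{i>a}g(y_i),\qquad0\le a\le N.$$

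By (7), $\mathbb E\lambda_a$ increases linearly from $\alpha-\omega$ to $\beta$. Call the input good if every $\lambda_a$ is within $\omega$ of its mean and every intermediate memory satisfies $|s_a|\le b/\tau$.

Each $s_a$ is standard Gaussian, and $\tau^2$ is a constant multiple of $1/N$. Hoeffding's inequality, the Gaussian tail bound and a union bound show that an input is bad with probability at most $4(N+1)e^{-c'N}$, with $c'>0$ independent of $k$.

For a good input, all $\lambda_a\in I$, $\lambda_0\le\alpha$ and $\lambda_N=\beta$. Given two good inputs, apply (10) at step $a$ with the weight $\lambda_a$ of the first:

$$(\Delta y_a^+)^2+\frac{\lambda_a}k(\Delta s_a)^2\le L^2(\Delta y_a)^2+\frac{\lambda_{a-1}}k(\Delta s_{a-1})^2.$$

Summing over $a$ proves (5).

**The inverse.** The reflection $\sigma\mapsto-\sigma$ reverses the flow (8). The inverse sweep is therefore the same sweep, up to this reflection and reversal of the coordinate order. It satisfies (5) on a set of outputs of the same measure. Intersect the preimage of that set with the good inputs, and adjust $c$ and $N_0$. □

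### A.4 The cascade

*Proof of Proposition 5.* Put $\alpha=2\beta/3\in(1,2)$, $k_1=\ell$ and $k_{i+1}=\lfloor3k_i/2\rfloor$. Then $4/3\le k_{i+1}/k_i\le3/2$. Choose $m=O(\log(1/\eta))$ with $\alpha/k_m\le\eta$. Then choose $N=O(\log(1/\eta))$ with $N\ge N_0$ and $me^{-cN}\le\eta$.

Pass the memory through $m$ disjoint blocks of $N$ coordinates, using Lemma 8 with $k=k_i$ on block $i$. Leave the remaining $n-mN$ coordinates unchanged. The input to each block is standard Gaussian, so all blocks receive good inputs with probability at least $1-\eta$.

Let $s_i$ be the memory after block $i$. For two inputs in this event,

$$|\Delta y^{(i)+}|^2+\frac\beta{k_i}(\Delta s_i)^2\le L^2|\Delta y^{(i)}|^2+\frac\alpha{k_i}(\Delta s_{i-1})^2,$$

$$|\Delta y^{(i)}|^2+\frac\beta{k_i}(\Delta s_{i-1})^2\le L^2|\Delta y^{(i)+}|^2+\frac\alpha{k_i}(\Delta s_i)^2.$$

Since $\alpha/k_{i+1}\le\beta/k_i$, the first family sums to (2). Since $\alpha/k_i\le\beta/k_{i+1}$, the second sums to (3). □

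### A.5 Discarding the memory

**Lemma 9.** *Let $X,Y$ be standard Gaussian vectors of dimensions at most $K$, and let $\xi$ be a standard Gaussian scalar, with any joint law. Let $0<\eta\le1/2$. Suppose*

$$|\Delta Y|^2\le L^2\big(|\Delta X|^2+\eta(\Delta\xi)^2\big)$$

*for all pairs of outcomes in an event of probability at least $1-\eta$. Then some globally $L$-Lipschitz $F$ satisfies $\mathbb E|F(X)-Y|^2\le M_LK\sqrt\eta$, where $M_L$ depends only on $L$.*

*Proof.* On the event, $Y$ is an $L$-Lipschitz function of $(X,\sqrt\eta\,\xi)$. Extend this function by Kirszbraun's theorem, and define $F$ by setting its last argument to zero. Then $|F(X)-Y|\le L\sqrt\eta\,|\xi|$ on the event.

By Markov's inequality, the event contains an outcome with $|X|^2+|Y|^2+\xi^2\le3(2K+1)$. Hence $|F(0)|=O(L\sqrt K)$ and $\mathbb E|F(X)-Y|^4=O(L^4K^2)$. By Cauchy–Schwarz, the complement of the event contributes $O(L^2K\sqrt\eta)$. □

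*Proof of Corollary 6.* Use Proposition 5 with $\beta=\ell=2$ and $\eta=\exp(-\sqrt{n/M})$. Put $X=(s,y)$, $Y=y^+$ and $\xi=s^+$. Lemma 9 applied to (2) gives $U$, and applied to (3) gives $V$. The total error is $O(n\sqrt\eta)$.

For the converse, the matrix $\mathbb E[V(Y)Y^\top]$ has $n+1$ rows and $n$ columns, so some unit vector $v$ lies in its left kernel. The argument for (4) gives $\operatorname{Var}\langle v,V\rangle\le L^2/2$. Comparing standard deviations in direction $v$ proves the bound. □

### A.6 The leaking encoders

*Proof of Theorem 2.* Split the coordinates into $A=\{1,\dots,n\}$, $J=\{n+1,\dots,K-n\}$ and $B=\{K-n+1,\dots,K\}$. Let $\xi$ be a standard Gaussian independent of $C$. With $\beta,\ell,\eta$ chosen below, define $Z$ in three stages.

1. Apply $\Theta_2^{-1}$ to $(\xi,C_n,\dots,C_1)$, obtaining $(s,Z_n,\dots,Z_1)$. This inverse sweep visits $C_1$ first.
2. Apply an orthogonal map $(s,C_J)\mapsto(Z_J,s_*)$.
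3. Apply $\Theta_\ell$ to $(s_*,C_B)$, obtaining $(\xi^+,Z_B)$.

We choose the middle map so that

$$|\Delta Z_J|^2+\frac2\ell(\Delta s_*)^2\le L^2|\Delta C_J|^2+\frac\beta2(\Delta s)^2.\tag{11}$$

In case (a), take $\beta=\ell=2$ and the shift

$$Z_{n+1}=s,\qquad Z_j=C_{j-1}\quad(n+2\le j\le K-n),\qquad s_*=C_{K-n}.$$

Then (11) follows from orthogonality.

In case (b), $1+r<L^2$ lets us choose $\beta\in(3/2,L^2)$ with $\vartheta:=(1-r)/L^2+2r/\beta<1$. Set

$$Z_{n+1}=\sqrt{1-r}\,C_{n+1}+\sqrt r\,s,\qquad s_*=\sqrt{1-r}\,s-\sqrt r\,C_{n+1},$$

and leave the rest of $J$ unchanged. Write $Q=L^2(\Delta C_{n+1})^2+\frac\beta2(\Delta s)^2$. Cauchy–Schwarz gives $(\Delta Z_{n+1})^2\le\vartheta Q$ and $(\Delta s_*)^2\le\frac43Q$. Thus (11) holds for any integer $\ell\ge8/(3(1-\vartheta))$.

In both cases $(Z,\xi^+)$ is standard Gaussian, and $Z_j$ depends only on $(\xi,C_1,\dots,C_j)$. The inequalities of both sweeps are available on an event of probability at least $1-2\eta$.

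**Encoder.** On this event, (3) for the first stage and (2) for the third read

$$|\Delta Z_A|^2+\frac\beta2(\Delta s)^2\le L^2|\Delta C_A|^2+\eta(\Delta\xi)^2,\qquad|\Delta Z_B|^2\le L^2|\Delta C_B|^2+\frac2\ell(\Delta s_*)^2.$$

Adding (11) gives

$$|\Delta Z|^2\le L^2|\Delta C|^2+\eta(\Delta\xi)^2.\tag{12}$$

**Decoder.** Use (2) for the first stage, orthogonality for the second, and (3) for the third. Since $\ell\ge\beta$,

$$\begin{aligned}|\Delta C_A|^2&\le L^2|\Delta Z_A|^2+(\Delta s)^2,\\(\Delta s)^2+|\Delta C_J|^2&=|\Delta Z_J|^2+(\Delta s_*)^2,\\(\Delta s_*)^2+|\Delta C_B|^2&\le\frac\ell\beta\big(L^2|\Delta Z_B|^2+\eta(\Delta\xi^+)^2\big).\end{aligned}$$

Put $L'=L\sqrt{\ell/\beta}$, which equals $L$ in case (a). Summing gives

$$|\Delta C|^2\le L'^2\big(|\Delta Z|^2+\eta(\Delta\xi^+)^2\big).\tag{13}$$

**Losses.** Take $\eta=(\varepsilon/(M_1K))^4$, where $M_1$ is a large constant depending on $L'$. Proposition 5 applies with the stated $n$ once $M$ is large. Lemma 9, applied to (12) and (13) with $2\eta$, gives an $L$-Lipschitz $F$ and an $L'$-Lipschitz $G$ such that

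$$\|F(C)-Z\|_2\le\nu,\qquad\|G(Z)-C\|_2\le\nu,\qquad\nu=\varepsilon/(4L').$$

Hence $\mathcal L_{\rm iso}\le\nu^2$ and $\mathcal L_{\rm rec}\le(L'+1)^2\nu^2$. Since $\xi$ is independent of $C$, the variable $\mathbb E[Z_j\mid C]$ depends only on $C_1,\dots,C_j$. Therefore

$$\mathcal L_{\rm mask}\le\|F(C)-\mathbb E[Z\mid C]\|_2^2\le\nu^2,$$

and $\mathcal E\le\varepsilon$.

The displayed bound in (a) follows from $Z_j=C_{j-1}$. Finally, $\sqrt{\mathcal R_j}$ is the $L^2$ distance from $F_j$ to the functions of $C_j$. The corresponding distance for $Z_j$ is $1$ at a shifted coordinate in (a), and $\sqrt r$ at $j=n+1$ in (b). Replacing $Z_j$ by $F_j$ changes it by at most $\nu$, which proves both leakage bounds. □

*Proof of Corollary 3.* Theorem 1 and $\mathcal R_j\le\operatorname{Var}F_j\le(1+\sqrt{\varepsilon_K})^2$ give the upper bound for every $L'$. Since $\log^2(K/\varepsilon_K)=o(K)$, Theorem 2 applies for large $K$. Use part (a) if $L>\sqrt2$. Otherwise use part (b) and let $r\uparrow L^2-1$. □

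### A.7 Separation at exponential precision

*Proof of Theorem 4.* Here $M$ and the constants in $O(\cdot)$ depend only on $L$. Order the factors so that $D_j\subseteq[j]$, and put $P_j=\mathbb E[F_j\mid C_1,\dots,C_j]$. Each $P_j$ is $L$-Lipschitz, and $\|P-F\|_2^2\le\mathcal E$.

Fix $0<\delta<1/(4L)$ and set

$$\delta_1=4L\delta,\qquad R=\sqrt K+\sqrt{8\log(1/\delta)}.$$

Gaussian concentration gives $\Pr(|C|>R)\le\delta^4$. We show that $\mathcal E\le(\delta/K)^{MK}$ implies $\mathcal R_j=O(K\delta)$ for every $j$. Taking $\delta$ to be a small multiple of $\theta/K^2$ and enlarging $M$ then proves the theorem.

**Uniform errors.** The functions $|P-F|$ and $|G\circ F-\mathrm{id}|$ are $\Lambda$-Lipschitz, with $\Lambda=2L^2\sqrt K$. Suppose one exceeds $\delta$ at a point of norm at most $7L^2R$. It then exceeds $\delta/2$ on a ball of radius $\delta/(2\Lambda)$, so its mean square is at least

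$$\frac{\delta^2}4\Big(\frac{\delta}{\Lambda\sqrt{2\pi K}}\Big)^Ke^{-32L^4R^2}.$$

For large $M$ this exceeds $(\delta/K)^{MK}$, a contradiction. Both functions are therefore at most $\delta$ on $\{|c|\le7L^2R\}$. On that ball, each map $\Psi=(P_{\le j},F_{>j})$ satisfies

$$|c-\tilde c|\le L|\Psi(c)-\Psi(\tilde c)|+\delta_1.\tag{14}$$

**Prefixes are almost injective.** We claim that, for $u,\tilde u\in\mathbb R^j$ of norm at most $2R$,

$$|u-\tilde u|\le L|P_{\le j}(u)-P_{\le j}(\tilde u)|+\delta_1.\tag{15}$$

For $j=K$ this is (14). Otherwise let $\varphi(z)=F_{>j}(\tilde u,z)$ for $|z|\le5L^2R$, and consider

$$\varphi\Big(\frac z{1+\lambda}\Big)-\varphi\Big(\frac{-\lambda z}{1+\lambda}\Big),\qquad0\le\lambda\le1.$$

This homotopy joins $\varphi-\varphi(0)$ to an odd map. By (14), its norm on the boundary sphere is at least $(5L^2R-\delta_1)/L>4LR$. Borsuk's theorem and homotopy invariance of degree show that $\varphi$ takes every value within $4LR$ of $\varphi(0)$. In particular, $\varphi(z)=F_{>j}(u,0)$ for some $z$. Applying (14) to $(u,0)$ and $(\tilde u,z)$ proves (15).

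**Monotonicity.** Fix $j$ and write $x=C_{<j}$, $t=C_j$, $\Phi=P_{<j}$ and $\psi=P_j$. By (15), the difference $\psi(x,\tilde t)-\psi(x,t)$ does not vanish on the convex set where $|x|,|t|,|\tilde t|\le R$ and $\tilde t-t>\delta_1$. Its sign there is constant. After reflecting $t$ if necessary, it is positive.

Let bars denote projection onto the centered ball of radius $R$, and define

$$m(x,t)=\max_{-R\le w\le\bar t}\psi(\bar x,w).$$

This function is $2L$-Lipschitz and nondecreasing in $t$. For $|x|,|t|\le R$ it satisfies $0\le m-\psi\le L\delta_1$. Elsewhere $|m-\psi|\le L\delta_1+3L|(x,t)|$. Cauchy–Schwarz and the tail bound give $\|m-\psi\|_2=O(\sqrt K\delta)$.

**Independence.** The laws of $(\Phi(x),\psi(x,t))$ and $(\Phi(x),t)$ are each within $2\sqrt{\mathcal E}$ of $\gamma_j$ in $W_2$. We can therefore couple $(x,t)$ with a copy $(\tilde x,\tilde t)$ so that

$$\big\|(\Phi(x),\psi(x,t))-(\Phi(\tilde x),\tilde t)\big\|_2\le4\sqrt{\mathcal E}\le4\delta.$$

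If $j>1$, apply (15) to $x,\tilde x$ when both have norm at most $R$. On the remaining event, of probability at most $2\delta^4$, use Cauchy–Schwarz. For every $j$ we obtain

$$\big\|(x,m(x,t))-(\tilde x,\tilde t)\big\|_2=O(\sqrt K\delta).\tag{16}$$

**Conclusion.** Define $f(x,v)=\int_0^v(w-m(x,w))\,dw$. Monotonicity of $m$ gives

$$f(x,t)-f(x,m(x,t))\ge\tfrac12\big(t-m(x,t)\big)^2.$$

Since $\|\psi\|_2\le2$ and $\psi$ is $L$-Lipschitz, $|m(0,0)|=O(\sqrt K)$. Thus $|\nabla f(p)|=O(\sqrt K+|p|)$ almost everywhere. Taking expectations and using (16) with Cauchy–Schwarz,

$$\tfrac12\mathbb E(t-m)^2\le\mathbb E\big[f(\tilde x,\tilde t)-f(x,m(x,t))\big]=O(K\delta).$$

Also $\|F_j-m\|_2=O(\sqrt K\delta)$. Therefore $\mathcal R_j\le\mathbb E(F_j-t)^2=O(K\delta)$. □
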